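# The Factor-Two Barrier for Minimization with Nonvanishing Gradient Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When gradients carry errors of size $\epsilon$, descent methods are known to visit points whose residual is at most $c\epsilon$ for a constant $c$. We determine how small $c$ can be when a method must return such a point. We consider the unit ball of $\mathbb R^n$ and objectives whose gradient is 1-Lipschitz and has norm at most one. For $c>2$, a deterministic method needs only $O(\epsilon^{-2})$ gradient queries. For $1<c<2$, large $n$ and small $\epsilon$, the deterministic complexity of gradient-only methods is $\epsilon^{-\Theta(n)}$, even for convex objectives. For randomized methods and nonconvex objectives, we find the exact threshold for the success probability. It is $\sqrt{1-c^{-2}}$ for $1<c\le\sqrt2$ and $c/2$ for $\sqrt2\le c<2$. A damped gradient projection method approaches this value with $O(\epsilon^{-2})$ queries. Exceeding it by a fixed margin takes $\epsilon^{-\Omega(n)}$ queries when $n\ge16$ and $n^4\epsilon$ is small.

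**Key Words.** Feasible descent methods, nonvanishing perturbations, lower complexity bounds, convex minimization, Brouwer fixed points.

## 1. Introduction

Let $X\subset\mathbb R^n$ be closed and convex, and let $f\in C^1_L(X)$, meaning that $\nabla f$ is $L$-Lipschitz on $X$. We study the problem

$$\min_{x\in X}f(x) \tag{1}$$

with inexact data. A query at $x$ returns the values of two fixed mappings $g$ and $\tilde f$ satisfying

$$\|g(x)-\nabla f(x)\|\le\epsilon,\qquad |\tilde f(x)-f(x)|\le t. \tag{2}$$

The case $t=\infty$ describes gradient-only methods. With $[\cdot]^+$ denoting the projection onto $X$, put

$$r(x):=x-[x-\nabla f(x)]^+,\qquad S(\tau):=\{x\in X\mid \|r(x)\|\le\tau\}.$$

Solodov (Ref. 1, Theorem 2.1) analyzed a broad class of perturbed feasible descent methods for $f$ bounded below. He proved that every bounded sequence of iterates has an accumulation point in $S(d_1\epsilon)$. Accumulation points whose objective values are within $t$ of the lowest limiting value lie in $S(d_1\epsilon+d_2t^{1/2})$. In both statements, $\epsilon$ may be replaced by the perturbation level at the point itself.

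Thus a good point is generated, but accurate function values are used to recognize it. We ask how far the guarantee can be improved if the method has to return the point. The answer depends sharply on the constant in front of $\epsilon$.

An *algorithm* chooses its queries as measurable functions of the earlier answers and of a random seed. It then returns a point of $X$, which need not have been queried. It knows all the parameters, and its cost is its worst-case number of queries. An instance $(f,g,\tilde f)$ is *normalized* if $X$ is the unit ball $B$, $L=1$, and $\|\nabla f\|\le1$ on $B$. Define

$$p(c):=\begin{cases}\sqrt{1-c^{-2}},&1\le c\le\sqrt2,\\ c/2,&c\ge\sqrt2.\end{cases} \tag{3}$$

For normalized instances, we prove the following, with constants depending on $c$.

(a) If $c>2$, a deterministic method returns a point of $S(c\epsilon)$ after $O(\epsilon^{-2})$ queries (Theorem 2.1).

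(b) Let $1<c<2$ and $t=\infty$, with $n$ large and $\epsilon$ small. The deterministic complexity is $\epsilon^{-\Theta(n)}$, **even if $f$ is convex**. If a sufficiently small failure probability $q$ is allowed, at least $\epsilon^{-\kappa\min\{n,\log(1/q)\}}$ queries are needed, for some $\kappa>0$ (Proposition 2.1 and Theorem 3.1).

(c) For the same $c$, $n$ and $\epsilon$, function values remove the barrier when $t\le(c^2-1)\epsilon^2/8$. The deterministic complexity remains exponential in $n$ when $t$ exceeds a large constant times $\epsilon^2$. Hence the transition occurs where the two terms in Solodov's estimate have the same order.

(d) Let $1<c<2$. Any fixed success probability below $p(c)$ is attainable with $O(\epsilon^{-2})$ gradient queries. On nonconvex problems, any fixed probability above $p(c)$ requires $\epsilon^{-\Omega(n)}$ queries, provided that $n\ge16$, $n^4\epsilon$ is small and $t/\epsilon^2$ is large (Theorems 2.1 and 3.2).

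For every $c>1$, one of the first $O(\epsilon^{-2})$ gradient projection iterates lies in $S(c\epsilon)$; see (7). The exponential cost in (b) is therefore entirely the cost of committing to one point. Theorem 3.2 also shows that, for the pointwise form of Solodov's bound, no constant $d_1$ removes the difficulty.

Earlier work on additive gradient errors gives upper bounds with constants that are not shown to be optimal for returned points. In the unconstrained case, Ref. 2 proves that the best iterate approaches the constant 1, while its stopping rules certify $c=1+\sqrt6$ and $c=3$. Ref. 3 determines the attainable objective gap for convex problems up to a constant factor. Ref. 4 gives lower bounds for biased stochastic oracles on nonconvex problems. Exponential lower bounds are known for convex minimization from erroneous function values alone (Ref. 5), and for deterministic nonsmooth nonconvex minimization (Ref. 6). A factor of two also governs the selection of a maximum from imprecise comparisons (Ref. 7), although there no number of queries overcomes it. We are not aware of earlier versions of (b) or (d).

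Our proofs use the difficulty of finding Brouwer fixed points. This was established in Ref. 8 and developed for randomized algorithms and for the Euclidean norm in Refs. 9–11. The main new ingredient is Lemma 3.3, which transfers this difficulty to convex functions.

Section 2 contains the upper bounds, Section 3 the lower bounds, and Section 4 some open questions.

As for notation, $\|\cdot\|$ is the Euclidean norm, $a_+:=\max\{a,0\}$, and $\Pi$ is the projection onto the unit ball. The subdifferential of a convex function $\varphi$ is $\partial\varphi$. Logarithms are natural, and $\log(1/0):=\infty$.

## 2. Accuracy of Perturbed Descent Methods

For $x\in X$, let $u(x):=x-[x-g(x)]^+$ be the observed residual. We begin by comparing it with the true one.

**Lemma 2.1.** Write $u=u(x)$ and $r=r(x)$. Then $\|u-r\|\le\epsilon$, and

$$\langle\nabla f(x),u\rangle\ge\|u\|^2-\epsilon\|u\|, \tag{4}$$

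$$2\langle\nabla f(x),u\rangle\ge\|r\|^2+\|u\|^2-\|g(x)-\nabla f(x)\|^2. \tag{5}$$

**Proof.** The vectors $r$ and $u$ are the projections of $\xi:=\nabla f(x)$ and $g:=g(x)$ onto the convex set $x-X$, which contains 0. Hence $\|u-r\|\le\epsilon$, and

$$\langle g,u\rangle\ge\|u\|^2,\qquad \langle\xi,r\rangle\ge\|r\|^2,\qquad\langle g,u-r\rangle\ge\langle u,u-r\rangle.$$

The first relation gives (4). The other two give

$$\begin{aligned}\langle\xi,u\rangle&=\langle\xi,r\rangle+\langle g,u-r\rangle+\langle\xi-g,u-r\rangle\\&\ge\|r\|^2+\langle u,u-r\rangle-\tfrac12\|\xi-g\|^2-\tfrac12\|u-r\|^2,\end{aligned}$$

which is (5). □

The following method returns a random iterate, a device familiar from Ref. 12. Its stepsizes are chosen so that every iterate outside $S(c\epsilon)$ yields the same guaranteed decrease.

**Algorithm 2.1.** Choose $x^0\in X$, $c>1$, $\eta\in(0,1]$ and an integer $T\ge1$. For $i=0,\dots,T-1$, compute $a_i:=\|u(x^i)\|/\epsilon$. If $a_i\le c-1$, stop and return $x^i$. Otherwise, set

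$$x^{i+1}:=x^i-\frac{\eta(c^2-1)}{c^2-1+a_i^2}\,u(x^i).$$

If the test is never satisfied, return one of $x^0,\dots,x^{T-1}$, chosen uniformly at random.

The stepsizes lie in $(0,1]$, so the iterates are feasible.

**Theorem 2.1.** Let $f\in C^1_L(X)$ and $f(x^0)-\inf_Xf\le\Delta$. Put

$$P:=p(c)\left[1-\frac{L\eta}{4}-\frac{2\Delta}{\eta(c^2-1)\epsilon^2T}\right].$$

Then Algorithm 2.1 returns a point of $S(c\epsilon)$ with probability at least $\min\{1,P\}$. If $P>1$, it stops by its test and uses no randomization.

**Proof.** A point which passes the test lies in $S(c\epsilon)$ by Lemma 2.1. Suppose that no point passes. Write $p=p(c)$ and

$$s_i:=\frac{\langle\nabla f(x^i),u(x^i)\rangle}{\epsilon^2(c^2-1+a_i^2)}.$$

The Lipschitz continuity of $\nabla f$ and the inequality $(c^2-1+a_i^2)^2\ge4(c^2-1)a_i^2$ give

$$f(x^i)-f(x^{i+1})\ge\eta(c^2-1)\epsilon^2(s_i-L\eta/8). \tag{6}$$

If $x^i\notin S(c\epsilon)$, then $s_i\ge1/2$ by (5). We claim that $s_i\ge1/2-1/(2p)$ for every $i$. By (4), it suffices to check that

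$$(1+p)a^2-2pa+(1-p)(c^2-1)\ge0,\qquad\forall a\ge c-1.$$

For $c\le\sqrt2$, the left side equals $[(1+p)a-p]^2/(1+p)$. For $c\ge\sqrt2$, it vanishes at $a=c-1$ and increases from there, because $c-1\ge c/(c+2)=p/(1+p)$. This proves the claim.

Let $\bar p$ be the fraction of indices $i<T$ with $x^i\in S(c\epsilon)$. Summing (6), we get

$$\Delta\ge\eta(c^2-1)\epsilon^2T\,[1/2-\bar p/(2p)-L\eta/8].$$

Hence $\bar p\ge P$, which is impossible if $P>1$. □

For normalized instances, we may take $x^0=0$ and $\Delta=1$. Since $p(c)>1$ for $c>2$, this proves (a) and the first part of (d). Below the constant 2, certainty can be obtained from accurate function values or from exhaustive search.

**Proposition 2.1.** Let $1<c<2$ and $\epsilon\le1$. On normalized instances, a deterministic algorithm returns a point of $S(c\epsilon)$:

(i) with $O(\epsilon^{-2})$ queries, if $t\le(c^2-1)\epsilon^2/8$;

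(ii) with at most $[1+4/((c-1)\epsilon)]^n$ queries, for any $t$.

**Proof.** By (5), the iteration $x^{i+1}=[x^i-g(x^i)]^+$ satisfies

$$2[f(x^i)-f(x^{i+1})]\ge\|r(x^i)\|^2-\|g(x^i)-\nabla f(x^i)\|^2. \tag{7}$$

For (i), return the first $x^i$ with $\tilde f(x^i)-\tilde f(x^{i+1})\le(c^2-1)\epsilon^2/4$. It appears within $O(\epsilon^{-2})$ steps. The true decrease there is at most $(c^2-1)\epsilon^2/2$, so (7) gives $\|r(x^i)\|\le c\epsilon$.

For (ii), let $\rho=(c-1)\epsilon/2$ and query a $\rho$-net of $B$ with at most $(1+2/\rho)^n$ points. Let $\hat g(x)$ be the average of the answers $g(y)$ with weights proportional to $(2\rho-\|x-y\|)_+$. Then $\hat g$ is continuous and $\|\hat g-\nabla f\|\le c\epsilon$. By Brouwer's theorem, some $x$ satisfies $x=[x-\hat g(x)]^+$. This point lies in $S(c\epsilon)$. □

**Remark 2.1.** If $t=\infty$ and $\epsilon\le1$, no deterministic algorithm attains any $c<1$. Indeed, $g=0$ is consistent with every $f(x)=\epsilon\langle e,x\rangle$, $\|e\|=1$, and $e$ may be chosen along the returned point.

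## 3. Lower Bounds

Both lower bounds follow one plan. We construct a field $g$ which has constant norm at all points that an algorithm is likely to find. We then construct many objectives consistent with this same $g$. The returned point is independent of the choice among them, and some of them have a large gradient there.

**3.1. A Vector Field with Hidden Zeros.** Call $w:\mathbb R^m\to\mathbb R^m$ *$\Lambda$-admissible* if it is $\Lambda$-Lipschitz, $\|w\|\le1$, and $w(x)=x/\|x\|$ for $\|x\|\ge1$.

We need a version of the fixed-point lower bounds of Refs. 8–11 that is uniform in $m$ and $\Lambda$, and we include a proof. It starts from a variant of a map of Lin and Sternfeld (Ref. 13). Let $\mathcal C$ be the set of nonnegative sequences $u=(u_0,u_1,\dots)$ supported on at most two consecutive indices.

**Lemma 3.1.** There is a map $\sigma:\mathcal C\to\mathcal C$, 15-Lipschitz in the $\ell_1$ norm, such that

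$$\|\sigma(u)\|_1\le1,\qquad\|\sigma(u)-u\|_1\ge1/21.$$

If $u$ is supported on indices less than $i$, then $\sigma(u)$ is supported on indices at most $i$.

**Proof.** For $s\ge0$, define $\gamma(s)\in\mathcal C$ by $\gamma_j(s):=(1-|s-j|)_+$. Then $\|\gamma(s)\|_1=1$ and

$$\min\{|s-s'|,1\}\le\|\gamma(s)-\gamma(s')\|_1\le2|s-s'|.$$

Write $u=\rho\gamma(s)$ with $\rho=\|u\|_1$, put $d=\min\{s,1\}$, and set

$$\sigma(u):=\begin{cases}(1-3\rho d)\,\gamma(0),&0\le\rho\le1/3,\\ (1-(2-3\rho)d)\,\gamma((s-1)_+),&1/3\le\rho\le2/3,\\ \gamma((s+6\rho-5)_+),&2/3\le\rho\le1,\\ \gamma(s+1),&\rho\ge1.\end{cases}$$

The formulas agree on their common boundaries. The assertions on the norm and the support of $\sigma(u)$ are immediate.

Along a segment of unit $\ell_1$ speed in one quadrant of $\mathcal C$, we have $|\dot\rho|\le1$ and $|\dot s|\le1/\rho$. The four formulas therefore have speeds at most 6, 12, 15 and 2. Any $u,u'\in\mathcal C$ are joined through their coordinatewise minimum by two such segments, of total length $\|u-u'\|_1$. This gives the Lipschitz bound.

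Write the displayed value as $\sigma(u)=\rho'\gamma(s')$, and let $\zeta=\|\sigma(u)-u\|_1$. Then

$$|\rho-\rho'|\le\zeta,\qquad\rho\min\{|s-s'|,1\}\le2\zeta.$$

If $\rho\le2/3$, then $\rho d\le2\zeta$ and $\rho'\ge1-3\rho d$, so $\zeta\ge1/3-6\zeta$. If $2/3\le\rho\le11/12$, then $\zeta\ge1/12$. If $\rho\ge11/12$, then $s'-s\ge1/2$, so $2\zeta\ge11/24$. In each case, $\zeta\ge1/21$. □

**Lemma 3.2.** Let $m\ge16$ and $\Lambda\ge2^{32}$. There is a random $\Lambda$-admissible map $w$ with the following property. If an algorithm evaluates $w$ at most $\Lambda^{m/100}$ times, then with probability at least $1-\Lambda^{-m/100}$, all the values it receives have norm one.

**Proof.** Put

$$h=\Lambda^{-1/8},\qquad M=2/h^2,\qquad Q=\lfloor\Lambda^{m/100}\rfloor\ge34,\qquad J=2Q.$$

Let $z^0,\dots,z^J$ be independent uniform unit vectors. The squared distance from such a vector to a fixed four-dimensional subspace has the beta distribution with parameters $(m-4)/2$ and 2. Hence, for a fixed subspace $V$ of dimension at most four,

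$$\Pr\{\operatorname{dist}(z^j,V)\le h\}\le mh^{m-4}\le h^{m/2}. \tag{8}$$

Let $\mathcal E$ be the event that each $z^j$ is farther than $h$ from the span of any three others. It fails with probability at most $(J+1)^4h^{m/2}$. Outside $\mathcal E$, set $w=\Pi$. We now define $w$ on $\mathcal E$.

Let $\mathcal C_J$ consist of the elements of $\mathcal C$ supported in $\{0,\dots,J\}$, and let $Au:=\sum_{j\le J}u_jz^j$. Then

$$\|Au-Au'\|\ge h\|u-u'\|_\infty,\qquad\forall u,u'\in\mathcal C_J. \tag{9}$$

Define

$$D_j(x):=\sup_{u\in\mathcal C_J}\,(u_j-M\|x-Au\|)_+,\qquad D:=(D_0,D_1,\dots).$$

By (9), $D(Au)=u$ on $\mathcal C_J$. In particular, each $D_j$ is finite and $M$-Lipschitz.

We check that $D(x)\in\mathcal C$. Suppose that $D_i(x)>0$ and $D_j(x)>0$, with $|i-j|\ge2$, and let $u$ and $u'$ give positive terms in the respective suprema. Then $u_j=u'_i=0$, so

$$u_i+u'_j>M\|Au-Au'\|\ge2\max\{u_i,u'_j\},$$

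which is impossible. It follows that $D$ is $4M$-Lipschitz as a map into $\ell_1$.

Only vectors with $u_j>0$ contribute to $D_j$. Thus $D_j$ is determined by $z^{j-1},z^j,z^{j+1}$, where indices outside $\{0,\dots,J\}$ are omitted. Let $V_j$ be their span. If $u$ gives a positive term in $D_j(x)$, then

$$Mh\|x-Au\|<hu_j\le\|Au\|\le\|x\|+\|x-Au\|.$$

Since $Mh-1\ge1/h$, we conclude that

$$D_j(x)>0\quad\Longrightarrow\quad\operatorname{dist}(x,V_j)<h\|x\|. \tag{10}$$

The map $\Phi(x):=A\sigma(D(x))$ is $60M$-Lipschitz, and $\|\Phi\|\le1$. If $D_J(x)=0$, then $\sigma(D(x))\in\mathcal C_J$, and so $D(\Phi(x))=\sigma(D(x))$. Lemma 3.1 then gives

$$1/21\le\|D(\Phi(x))-D(x)\|_1\le4M\|\Phi(x)-x\|. \tag{11}$$

Set

$$G(x):=x-\min\{1,(3-\|x\|)_+\}\,\Phi(x),\qquad w(x):=\Pi(84M\,G(3x)).$$

The Lipschitz constant of $w$ is at most $3\cdot84\cdot62M^2\le2^{16}\Lambda^{1/2}\le\Lambda$, so $w$ is admissible. Also, $\|G(x)\|\ge1$ for $\|x\|\ge2$. Together with (11), this shows that $\|w(x)\|=1$ whenever $D_J(3x)=0$.

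It remains to bound the progress of an algorithm, which we do in the usual way (cf. Ref. 14). Fix its seed. Let $w^i$ be given by the formulas for $w$, with $D_j$ replaced by zero for $j\ge2i$, and with value zero wherever those formulas are undefined. This map depends only on $z^0,\dots,z^{2i}$.

Consider the auxiliary run in which the $i$th query $x^i$, $1\le i\le Q$, is answered by $w^i(x^i)$. Then $x^i$ is independent of $V_j$ for $2i\le j\le J$. By (8) and rotation invariance, each event $\operatorname{dist}(x^i,V_j)<h\|x^i\|$ has probability at most $h^{m/2}$.

Suppose that $\mathcal E$ holds and none of these events occurs. By (10), $D_j(3x^i)=0$ for all $j\ge2i$. The auxiliary run is then the true run, and all its answers have norm one. The exceptional probability is at most

$$[(J+1)^4+QJ]\Lambda^{-m/16}\le20\Lambda^{m/25-m/16}\le\Lambda^{-m/100}.\qquad\square$$

**3.2. Convex Problems.** We want a convex function whose gradient is nearly twice the observed field at a prescribed point, while the error is at most about one everywhere. A local modification cannot achieve this, because convexity propagates a large gradient along a whole ray.

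Instead, we use $K$ copies of $w$ at widely separated scales. The objective contains a guess $e_k$ for the value of the $k$th copy. A correct guess doubles the field in that block. A wrong guess may cause an error of size three there, but it switches off the guesses at all finer scales. Thus at most one block has a large error, and that block has weight $1/K$.

Fix $0<\theta\le1/20$, $K=\lceil5/\theta\rceil$, $\Lambda\ge100K/\theta^3$, and positive radii with $\rho_{k+1}=\rho_k/\Lambda^3$. For $n\ge mK$, write $x=(x_1,\dots,x_K,x')$ with $x_k\in\mathbb R^m$. Given a $\Lambda$-admissible $w$, put

$$w_k(x):=w(x_k/\rho_k),\qquad v(x):=K^{-1/2}(w_1(x),\dots,w_K(x),0).$$

**Lemma 3.3.** There is a function $\varphi:\mathbb R^n\to\mathbb R$, independent of $w$, with the following property. For every tuple $e=(e_1,\dots,e_K)$ of unit vectors in $\mathbb R^m$, there is a convex function $\varphi_e:\mathbb R^n\to\mathbb R$ such that, for all $x$ and all $\xi\in\partial\varphi_e(x)$:

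(i) $0\le\varphi_e(x)-\varphi(x)\le\rho_1$;

(ii) $\|\xi-v(x)\|\le1+4\theta$;

(iii) $\|\xi-2v(x)\|\le3\theta$, provided that $\|w_k(x)-e_k\|\le\theta$ for every $k$.

**Proof.** We first construct two convex functions whose difference detects a wrong guess. Let

$$H_k(x):=\sqrt{\rho_k^2+\|x_k\|^2},\qquad\nu_k(x):=(\rho_k,x_k)/H_k(x),$$

$$\Omega_k:=\{y\mid\|w_k(y)-e_k\|\le\theta\},\qquad U_k(x):=\sup_{y\in\Omega_k}\langle\nu_k(y),(\rho_k,x_k)\rangle.$$

The set $\Omega_k$ is nonempty, since it contains every $y$ with $y_k=\rho_ke_k$. Both $H_k$ and $U_k$ are convex and 1-Lipschitz, and they depend only on $x_k$. Moreover,

$$H_k(x)-U_k(x)=\tfrac12H_k(x)\inf_{y\in\Omega_k}\|\nu_k(x)-\nu_k(y)\|^2. \tag{12}$$

This difference is nonnegative and vanishes on $\Omega_k$.

If $\nu_k(x)=(s,z)$, then $\Pi(x_k/\rho_k)=z/\max\{s,\|z\|\}$. The denominator is at least $2^{-1/2}$, so this is a $2\sqrt2$-Lipschitz function of $\nu_k(x)$. Since $w=w\circ\Pi$, we obtain

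$$\|w_k(x)-w_k(y)\|\le3\Lambda\|\nu_k(x)-\nu_k(y)\|.$$

Call the index $k$ *wrong at $x$* if $\|w_k(x)-e_k\|>2\theta$, and put $\tau:=\theta/K$. For a wrong index, (12) gives

$$\tau[H_k(x)-U_k(x)]\ge\frac{\rho_k\theta^3}{18K\Lambda^2}>\frac{5\rho_k}{\Lambda^3}. \tag{13}$$

Now define the convex functions

$$\varphi_k^0(x):=2(\|x_k\|-\rho_k)_++\tau\sum_{j<k}H_j(x),$$

$$\varphi_k^1(x):=2\langle e_k,x_k\rangle+3\rho_k+\tau\sum_{j<k}U_j(x),$$

$$\varphi:=K^{-1/2}\sum_{k=1}^K\varphi_k^0,\qquad\varphi_e:=K^{-1/2}\sum_{k=1}^K\max\{\varphi_k^0,\varphi_k^1\}.$$

The function $\varphi$ depends on neither $w$ nor $e$. We have

$$\varphi_k^1-\varphi_k^0\le5\rho_k-\tau\sum_{j<k}(H_j-U_j). \tag{14}$$

Since $K\ge100$ and $\sum_k\rho_k\le2\rho_1$, assertion (i) follows.

By the sum and maximum rules for subdifferentials,

$$\xi=K^{-1/2}(\xi_1,\dots,\xi_K,0)+\bar\xi,\qquad\|\bar\xi\|\le K^{-1/2}\cdot K\cdot\tau\sqrt K=\theta,$$

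where $\bar\xi$ collects the terms containing $\tau$. Each $\xi_k$ is a convex combination of $0$, $2w_k(x)$ and $2e_k$. The last vector occurs only if $\varphi_k^1(x)\ge\varphi_k^0(x)$. Here we have used that $w_k(x)=x_k/\|x_k\|$ when $\|x_k\|\ge\rho_k$.

The vectors $0$ and $2w_k(x)$ are within distance one of $w_k(x)$. The vector $2e_k$ is within distance $1+2\theta$ if $k$ is not wrong, and within distance three in any case. If $j$ is the first wrong index, then (13) and (14) show that $\varphi_k^1(x)<\varphi_k^0(x)$ for all $k>j$. Hence $\|\xi_k-w_k(x)\|\le1+2\theta$ for all but at most one $k$. Therefore,

$$\|\xi-v(x)\|\le\sqrt{(1+2\theta)^2+9/K}+\theta\le1+4\theta,$$

which is (ii).

Finally, let $x\in\Omega_k$ for all $k$, so that $U_k(x)=H_k(x)$. If $\|x_k\|\le\rho_k$, then $\varphi_k^1(x)-\varphi_k^0(x)\ge\rho_k$, and $\xi_k=2e_k$. Otherwise, $\xi_k$ lies on the segment from $2w_k(x)$ to $2e_k$. In both cases, $\|\xi_k-2w_k(x)\|\le2\theta$. This proves (iii). □

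Our main theorem combines this construction with Lemma 3.2. The case $q=0$ covers deterministic algorithms.

**Theorem 3.1.** For every $c\in(1,2)$, there are positive constants $\kappa$, $N_0$ and $\mu_0$ with the following property. Let $0\le q<1$, and suppose that

$$N:=\min\{t,\epsilon\}/\epsilon^2\ge N_0,\qquad\mu:=\min\{n,\log(1/q)\}\ge\mu_0.$$

If an algorithm returns a point of $S(c\epsilon)$ with probability at least $1-q$ on every normalized instance with convex $f$, then its cost is at least $N^{\kappa\mu}$.

**Proof.** Choose

$$\theta=(2-c)/20,\qquad K=\lceil5/\theta\rceil,\qquad C=K\log(10/\theta),$$

$$m=\lfloor\mu/C\rfloor,\qquad\Lambda=N^{1/(3K+2)},\qquad\rho_k=N\epsilon\Lambda^{-3k}.$$

Take $\mu_0=200C$, and take $N_0$ so large that $\Lambda\ge\max\{2^{32},100K/\theta^3\}$. Then $m\ge200$, $mK\le n$ and $\rho_K=\Lambda^2\epsilon$. Since $N\epsilon\le1$, both $\rho_1$ and $\epsilon$ are at most $\Lambda^{-3}$.

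Draw $w$ as in Lemma 3.2. Independently, draw $e_1,\dots,e_K$ as independent uniform unit vectors. By Lemma 3.3(ii), $\varphi_e$ is 3-Lipschitz. Let

$$\psi_e(x):=\min_y\{\varphi_e(y)+\|x-y\|^2/(2\epsilon)\}.$$

This Moreau envelope is convex, its gradient is $1/\epsilon$-Lipschitz, and the minimizer $y$ satisfies $\nabla\psi_e(x)=(x-y)/\epsilon\in\partial\varphi_e(y)$; see Ref. 15. Consequently, $\|x-y\|\le3\epsilon$ and $0\le\varphi_e-\psi_e\le9\epsilon/2$. Each $w_k$ is $1/(\Lambda\epsilon)$-Lipschitz, so

$$\|w_k(y)-w_k(x)\|\le3/\Lambda\le\theta/2,\qquad\|v(y)-v(x)\|\le\theta/2. \tag{15}$$

With $\epsilon':=\epsilon/(1+5\theta)$, define

$$f:=\epsilon'\psi_e,\qquad g:=\epsilon'v,\qquad\tilde f:=\epsilon'\varphi.$$

Then $f$ is convex, $\nabla f$ is 1-Lipschitz, and $\|\nabla f\|\le3\epsilon\le1$. By Lemma 3.3 and (15),

$$\|g-\nabla f\|\le\epsilon'(1+5\theta)=\epsilon,\qquad|\tilde f-f|\le\epsilon(\rho_1+5\epsilon)\le N\epsilon^2\le t.$$

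We thus have a normalized instance whose answers do not depend on $e$.

We claim that a point $x\in B$ lies outside $S(c\epsilon)$ if

$$\|w_k(x)\|=1\quad\text{and}\quad\|e_k-w_k(x)\|\le\theta/2,\qquad k=1,\dots,K. \tag{16}$$

Indeed, by (15), Lemma 3.3(iii) applies at $y$. It gives $\|\nabla f(x)-2\epsilon'v(x)\|\le4\theta\epsilon'$. Admissibility implies that $\langle w_k(x),x_k\rangle\ge-\rho_k$, and so $\langle v(x),x\rangle\ge-\rho_1$. Hence

$$\operatorname{dist}(x-2\epsilon'v(x),B)\le2\epsilon'(\rho_1+\epsilon')\le\theta\epsilon'.$$

Since $\|v(x)\|=1$ and the projection is nonexpansive,

$$\|r(x)\|\ge(2-5\theta)\epsilon'\ge(2-15\theta)\epsilon>c\epsilon,$$

as claimed.

Let $Q$ be the cost of the algorithm, and suppose that $K(Q+1)\le\Lambda^{m/100}$. Each query can be answered with $K$ evaluations of $w$, and we make $K$ more at the returned point $x$. By Lemma 3.2, the first part of (16) holds for all $k$ with probability at least $1/2$.

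The pair $(w,x)$ is independent of $e$. The unit sphere can be covered by at most $(5/\theta)^m$ balls of radius $\theta/2$ centered on it, so each such ball has spherical measure at least $(\theta/5)^m$. Thus (16) holds with probability at least

$$\tfrac12(\theta/5)^{mK}>(\theta/10)^{mK}=\exp(-mC)\ge q.$$

Some fixed instance then has failure probability greater than $q$, a contradiction. Therefore,

$$Q>\Lambda^{m/100}/K-1\ge\Lambda^{m/200}\ge N^{\kappa\mu},\qquad\kappa:=\frac1{400C(3K+2)}.\qquad\square$$

**Remark 3.1.** The constraint is not the source of the difficulty. The instances satisfy (2) on all of $\mathbb R^n$, and the proof applies to $X=\mathbb R^n$, where $r=\nabla f$.

**Remark 3.2.** Take $c=1.99$ and $t=\infty$, with $n$ large and $\epsilon$ small. On convex normalized instances, Algorithm 2.1 succeeds with probability at least $0.99$ after $O(\epsilon^{-2})$ queries. Every deterministic algorithm needs at least $\epsilon^{-\kappa n}$.

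**3.3. Nonconvex Problems.** Without convexity, rapid oscillations can make the gradient large on a fixed fraction of the space. The next lemma is a laminate construction of the kind used in the calculus of variations (Ref. 16).

**Lemma 3.4.** Let $0<a<1$, $\alpha>0$, $\beta\ge0$ and $(\alpha-a)^2+\beta^2<1$. Put $\bar p:=\alpha/(1-a+\alpha)$. For every $\delta'>0$, there is a smooth $\mathbb Z^2$-periodic function $F:\mathbb R^2\to\mathbb R$ such that

$$\sup\|\nabla F-(a,0)\|<1,$$

and $\nabla F\in\{(\alpha,\beta),(\alpha,-\beta)\}$ on a subset of the unit square of area at least $1-\bar p-\delta'$.

**Proof.** Choose $b\in(0,1-a)$ and an interval $I\subset(0,1)$ with

$$1-\bar p-\delta'/3<|I|<b/(b+\alpha).$$

The upper bound on $|I|$ permits a smooth 1-periodic $F_1$ with $-b\le F_1'\le\alpha$ and $F_1'=\alpha$ on $I$. Choose a smooth 1-periodic $F_2$ with $|F_2'|\le\beta$, with equality outside a set of measure at most $\delta'/3$ per period. Let $\zeta$ be a smooth 1-periodic cutoff with values in $[0,1]$, supported in $I+\mathbb Z$, and equal to one on $I$ outside a set of measure at most $\delta'/3$. For a positive integer $k$, set

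$$F(s_1,s_2):=F_1(s_1)+k^{-1}\zeta(s_1)F_2(ks_2).$$

The area condition holds. The gradient lies within $O(1/k)$ of

$$([-b,\alpha]\times\{0\})\cup(\{\alpha\}\times[-\beta,\beta]).$$

This is a compact subset of the open unit disc centered at $(a,0)$, so it suffices to take $k$ large. □

**Theorem 3.2.** Let $1<c<2$, $d>0$ and $0<\delta<1/3$. There are positive constants $\epsilon_0$ and $N_1$ with the following property. Suppose that

$$n\ge16,\qquad\epsilon\le\epsilon_0n^{-4},\qquad t\ge N_1\epsilon^2,$$

and that an algorithm has cost at most $\epsilon^{-n/200}-1$. Then:

(i) on some normalized instance, it returns a point of $S(c\epsilon)$ with probability at most $p(c)+\delta$;

(ii) on some normalized instance with continuous $g$, the probability that its output $x$ satisfies

$$\|r(x)\|\le d\,\|g(x)-\nabla f(x)\|+\delta\epsilon \tag{17}$$

is at most $3\delta$.

**Proof.** Fix $(a,\alpha,\beta)$ as in Lemma 3.4; the values for each assertion are given at the end. Take the corresponding $F$ with $\delta'=\delta/4$. Choose $\theta>0$ so small that

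$$\|\nabla F-(a,0)\|\le1-3\theta,\qquad a\le1-3\theta,\qquad\theta<\min\{\delta/8,\ \alpha/8,\ 1/(4d)\}.$$

The constants in $O(\cdot)$ below depend only on these choices, and $\epsilon_0$ is chosen last.

Draw $w$ from Lemma 3.2 with $m=n$ and $\Lambda=\epsilon^{-1/2}$. Put

$$v(x):=w(2x),\qquad g:=a\epsilon v,\qquad\tilde f:=0.$$

Partition $\mathbb R^n$ into cubes of side $\ell=\theta/(\Lambda\sqrt n)$, using a grid with an independent uniform shift. On each cube, $v$ is within $\theta$ of its value at the center. Call a cube $R$ *active* if that value has norm at least $1-\theta$, and let $v_R$ be its normalization. Then $\|v-v_R\|\le2\theta$ on $R$. Choose, measurably, a $2\times n$ matrix $W_R$ with orthonormal rows, the first being $v_R$.

Let $\chi_R$ be a product of $n$ smooth one-dimensional cutoffs with values in $[0,1]$. Each is supported inside the corresponding side of $R$ and equals one on a fraction $1-\theta/n$ of it. They can be chosen so that the first and second partial derivatives of $\chi_R$ are $O(n/\ell)$ and $O(n^2/\ell^2)$. Thus $\chi_R=1$ on a fraction at least $1-\theta$ of $R$, and

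$$\|\nabla\chi_R\|=O(n^2\Lambda),\qquad\|\nabla^2\chi_R\|=O(n^4\Lambda^2).$$

Let $\omega$ be independent and uniform on the unit square, and put $\lambda=1+2\sup\|\nabla^2F\|$. Define the smooth function

$$f(x):=\lambda\epsilon^2\chi_R(x)\,F\big(W_Rx/(\lambda\epsilon)+\omega\big)$$

on active cubes, with $f=0$ elsewhere. Since $\epsilon n^2\Lambda\le\epsilon_0^{1/2}$, on active cubes we have

$$\|\nabla f-\epsilon\chi_RW_R^T\nabla F\|=O(\epsilon\,\epsilon_0^{1/2}),\qquad\|\nabla^2f\|\le1/2+O(\epsilon_0^{1/2}).$$

For small $\epsilon_0$, these are at most $\theta\epsilon$ and 1, respectively. By the convexity of a disc, $\|\chi_R\nabla F-(a,0)\|\le1-3\theta$. Hence $\|\nabla f-g\|\le\epsilon$ on active cubes, and the same bound is clear elsewhere. In particular, $\|\nabla f\|\le2\epsilon\le1$. With $N_1\ge\lambda\sup|F|$, we have a normalized instance.

The output $x$ and the map $w$ are independent of the grid shift and of $\omega$. Count $x$ as one more evaluation in Lemma 3.2. For small $\epsilon_0$, we get $\|v(x)\|=1$ with probability at least $1-\theta$, and the cube $R$ containing $x$ is then active. With probability at least $1-\theta$, the cutoff equals one near $x$. Given $w$, $x$ and the grid, the argument of $F$ is uniform modulo $\mathbb Z^2$. Therefore, with probability at least $1-\bar p-\delta/2$,

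$$\nabla f(x)=\epsilon W_R^T(\alpha,\pm\beta). \tag{18}$$

On this event, $x-\nabla f(x)\in B$. This is clear if $\|x\|\le1/2$. Otherwise, $v(x)=x/\|x\|$, and so $\langle\nabla f(x),x\rangle\ge\epsilon(\alpha-4\theta)\|x\|\ge\epsilon\alpha/4$. For small $\epsilon_0$, this gives

$$\|x-\nabla f(x)\|^2\le1-\epsilon\alpha/2+4\epsilon^2\le1.$$

Thus (18) implies that $\|r(x)\|=\epsilon\sqrt{\alpha^2+\beta^2}$.

For (i), choose $c'\in(c,2)$ with $p:=p(c')<p(c)+\delta/2$. Start with

$$(a,\alpha,\beta)=\begin{cases}\left(\dfrac p{1+p},\ \dfrac p{1-p^2},\ \dfrac{\sqrt{1-2p^2}}{1-p^2}\right),&c'\le\sqrt2,\\[2mm](c'-1,\ c',\ 0),&c'>\sqrt2.\end{cases}$$

In both cases,

$$\alpha^2+\beta^2=c'^2,\qquad(\alpha-a)^2+\beta^2=1,\qquad\alpha/(1-a+\alpha)=p.$$

Multiply $(\alpha,\beta)$ by a factor in $(c/c',1)$. The resulting triple satisfies the assumptions of Lemma 3.4, with $\bar p\le p$ and $\alpha^2+\beta^2>c^2$. The success probability is then at most $p+\delta/2\le p(c)+\delta$.

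For (ii), take $a=\alpha=2\delta$ and $\beta=0$, so that $\bar p=2\delta$. On the event (18),

$$\|r(x)\|=2\delta\epsilon,\qquad\|g(x)-\nabla f(x)\|\le4\theta\delta\epsilon.$$

Since $4d\theta<1$, inequality (17) fails there. □

**Remark 3.3.** For continuous $g$ and unit stepsize, $\|g(x)-\nabla f(x)\|$ is the exact asymptotic level of perturbations used in Ref. 1. By (7), one of the first $O((\delta\epsilon)^{-2})$ gradient projection iterates satisfies (17) with $d=1$. Under the assumptions of Theorem 3.2, such a point cannot be returned reliably for any fixed $d$, however large.

## 4. Concluding Remarks

The linear estimate of Ref. 1 has two different optimal constants. On normalized problems, the threshold is 1 for generating a good point. Without accurate function values, it is 2 for returning one with certainty at a cost subexponential in the dimension, and convexity does not lower it. Between these constants, (3) is the exact limit on what efficient randomized methods achieve for nonconvex problems, in the parameter range of Theorem 3.2.

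We have not optimized $\kappa$ or the thresholds on the parameters. We do not know whether the exponent $\log(1/q)$ in Theorem 3.1 is attainable when it is much smaller than $n$. The best success probability of efficient methods on convex problems also remains open.

## References

1. SOLODOV, M. V., *Convergence Analysis of Perturbed Feasible Descent Methods*, Journal of Optimization Theory and Applications, Vol. 93, pp. 337–353, 1997.
2. STONYAKIN, F., KURUZOV, I., and POLYAK, B., *Stopping Rules for Gradient Methods for Non-Convex Problems with Additive Noise in Gradient*, arXiv:2205.07544, 2022.
3. SANGSIRI, N., and TAO, Y., *Distributed Learning with Adversarial Gradient Perturbations*, arXiv:2605.03313, 2026.
4. SHYAM, A., and BULLINS, B., *On the Limits of Biased Derivative Information for Nonconvex Stochastic Optimization*, arXiv:2606.19553, 2026.
5. SINGER, Y., and VONDRÁK, J., *Information-Theoretic Lower Bounds for Convex Optimization with Erroneous Oracles*, Advances in Neural Information Processing Systems, Vol. 28, 2015.
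6. KORNOWSKI, G., *The Exponential Price of Determinism in Nonsmooth Nonconvex Optimization*, arXiv:2609.23837, 2026.
7. AJTAI, M., FELDMAN, V., HASSIDIM, A., and NELSON, J., *Sorting and Selection with Imprecise Comparisons*, ACM Transactions on Algorithms, Vol. 12, 2016.
8. HIRSCH, M. D., PAPADIMITRIOU, C. H., and VAVASIS, S. A., *Exponential Lower Bounds for Finding Brouwer Fixed Points*, Journal of Complexity, Vol. 5, pp. 379–416, 1989.
9. CHEN, X., and TENG, S. H., *Paths Beyond Local Search: A Tight Bound for Randomized Fixed-Point Computation*, IEEE Symposium on Foundations of Computer Science, 2007.
10. BABICHENKO, Y., *Query Complexity of Approximate Nash Equilibria*, Journal of the ACM, Vol. 63, 2016.
11. RUBINSTEIN, A., *Settling the Complexity of Computing Approximate Two-Player Nash Equilibria*, IEEE Symposium on Foundations of Computer Science, 2016.
12. GHADIMI, S., and LAN, G., *Stochastic First- and Zeroth-Order Methods for Nonconvex Stochastic Programming*, SIAM Journal on Optimization, Vol. 23, pp. 2341–2368, 2013.
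13. LIN, P. K., and STERNFELD, Y., *Convex Sets with the Lipschitz Fixed Point Property Are Compact*, Proceedings of the American Mathematical Society, Vol. 93, pp. 633–639, 1985.
14. CARMON, Y., DUCHI, J. C., HINDER, O., and SIDFORD, A., *Lower Bounds for Finding Stationary Points I*, Mathematical Programming, Vol. 184, pp. 71–120, 2020.
15. MOREAU, J. J., *Proximité et Dualité dans un Espace Hilbertien*, Bulletin de la Société Mathématique de France, Vol. 93, pp. 273–299, 1965.
16. MÜLLER, S., *Variational Models for Microstructure and Phase Transitions*, Lecture Notes in Mathematics, Springer, Berlin, Germany, Vol. 1713, pp. 85–210, 1999.
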